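# A Dual Dynamics for the Extremes of Axiom A Solenoids, and a Shape Parameter without Linear Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what determines the shape parameter of the extremes of a smooth observable on an Axiom A attractor, and whether it must respond smoothly to perturbations. We consider solenoids that are affine and sufficiently contracting along their fibres, and we define the shape parameter through the log-log slope of the tail. To each such solenoid we attach a dual dynamical system, which acts backward in time on the gradients of observables. For a prevalent forcing term and almost every observable, an orbit of the dual system gives the tail to logarithmic accuracy. Every continuous, homogeneous, piecewise linear map with invertible branches, in dimension at least two, occurs as the dual dynamics of a suitably built solenoid. Tent maps then give a smooth family of three-dimensional Axiom A systems with constant Lyapunov exponents and partial dimensions, whose shape parameter is the same for almost every observable and is a continuous, nowhere differentiable function of the control parameter. Another choice gives a four-dimensional system on which almost every observable has no shape parameter at all.

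## I. Introduction

In many applications of extreme value theory, knowing the present statistics of extremes is only half of the problem. One also wants to know how they change when the system is slightly altered. For averages of smooth observables on Axiom A attractors, Ruelle [1] proved that the change is differentiable in the perturbation. It is natural to hope that the parameters describing extremes behave equally well. We show that they are controlled by a different dynamical system, which need not have any of the stability of the original one.

### A. A Short Reminder on Tails and Shape Parameters

Let $\nu$ be the Sinai–Ruelle–Bowen (SRB) measure of an attractor $\Omega$, let $A$ be an observable, and let $A_{max}=\max_\Omega A$. Write
$$F_A(t)=\nu(A>A_{max}-t).$$
The exceedances of $A$ have a generalized Pareto limit with shape parameter $\xi<0$ exactly when $F_A$ is regularly varying at $0$ with index $-1/\xi$ [2]. In that case
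$$\delta=\lim_{t\to0}\frac{\log F_A(t)}{\log t}\quad\text{exists, and}\quad \xi=-1/\delta. \tag{1}$$
Fractal measures can produce oscillations that destroy regular variation without affecting this limit. We therefore take Eq. (1) as the definition of $\xi$, and we do not assert that an exact Pareto limit holds. The exponent $\delta$ is the slope measured in the numerical experiments of [3].

### B. Physical Observables and Their Response

For a smooth observable with a non-critical maximum on $\Omega$, Holland, Vitolo, Rabassa, Sterk and Broer [4] and Lucarini, Faranda, Wouters and Kuna [3] proposed a formula which in discrete time reads
$$\delta=d_u/2+d_s. \tag{2}$$
Here $d_u$ and $d_s$ are the unstable and stable dimensions. See [2, 5] for later developments.

From Eq. (2), the authors of [3] argued that along a family of Axiom A systems $\xi$ is differentiable if and only if the Kaplan–Yorke dimension $d_{KY}$ is, with proportional derivatives. They left open how genericity should be formulated for the pair formed by the system and the observable. Earlier, Vitolo, Holland and Ferro [6] had conjectured that robust chaos makes the statistics of extremes depend smoothly on parameters.

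Equation (2) treats the maximizing point as a typical point of $\nu$. Local dimensions at special points can be very different (see [7] for recent examples), so one needs to know which point the maximization selects.

This is a problem of dynamic programming. Bellman equations have been used to describe the upper boundary of attractors with one-dimensional fibres [8, 9]. Related recursions on normal directions appear for convex hulls of self-affine sets [10] and for linear maps with bounded noise [11]. To our knowledge, it has not been asked which dynamics such a recursion can carry on a hyperbolic attractor, or what this implies for extremes.

### C. Aims and Results

All our results concern *thin solenoids*. These are fibrewise affine skew products over expanding maps that satisfy the contraction condition (4) below.

In Sec. II we define the dual map. We show that it generates the remote past of the maximizing point of almost every observable. When this past approaches the discontinuities of the dual map only subexponentially, it determines $\log F_A(t)$ to leading order (Theorem 1). For a prevalent forcing term, the latter condition holds for almost every observable (Theorem 2).

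In Sec. III we realize continuous piecewise linear maps with invertible branches as dual maps (Theorem 3). In Sec. IV we use this to build a smooth family with constant Lyapunov exponents along which $\xi$ is nowhere differentiable (Theorem 4). In Sec. V we build an attractor on which the limit (1) fails to exist for almost every observable (Theorem 5). Section VI gives our conclusions.

## II. The Dual Dynamics of a Thin Solenoid

### A. Geometry of the Attractor and Definition of the Dual Map

Let $E$ be an expanding map of $\mathbb T^u$, so that $\|DE^{-1}\|<1$, and let $N$ be the number of preimages of a point. Consider
$$f(x,y)=\big(E(x),\,L(x)y+\phi(x)\big),\qquad y\in\mathbb R^s, \tag{3}$$
where $L(x)$ is invertible and $E,L,\phi$ are $C^\infty$. We call $\phi$ the forcing. Put $\sigma_+=\max\|L\|$ and $\sigma_-=\min\|L^{-1}\|^{-1}$.

We call $f$ a *thin solenoid* if, for some closed ball $B$, it maps $M=\mathbb T^u\times B$ injectively into its interior, and
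$$N\sigma_+^2<\sigma_-. \tag{4}$$
This implies $N\sigma_+<1$. The set $\Omega=\bigcap_n f^n(M)$ is then a mixing Axiom A attractor with $d_u=u$. Its SRB measure $\nu$ projects to the smooth positive invariant density $\rho$ of $E$. Throughout, $c$ and $C$ denote positive constants, which may depend on the system and the observable.

A *past* of $x$ is a sequence $\omega=(x_0,x_1,\dots)$ with $x_0=x$ and $E(x_{k+1})=x_k$. With $L_k=L(x_1)\cdots L(x_k)$, the points of $\Omega$ above $x$ are
$$y(\omega)=\sum_{k\ge1}L_{k-1}\phi(x_k). \tag{5}$$
Following the inverse branches of $E$, each past extends over a small ball around $x$. It gives there a piece of unstable manifold, which is the graph of a function $Y_\omega$. The inverse branches contract, so termwise differentiation shows that the $Y_\omega$ are uniformly bounded in $C^2$. It also gives $\|Y_\omega-Y_{\omega'}\|_{C^1}\le C\sigma_+^k$ when $\omega$ and $\omega'$ agree up to index $k$.

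By injectivity and compactness, the $N$ ellipsoids $\phi(x')+L(x')B$, with $x'\in E^{-1}x$, are at mutual distance at least $c$.

Let $h(x,v)=\max_\omega\langle v,y(\omega)\rangle$ be the support function of the section of $\Omega$ above $x$. By Eq. (5),
$$h(x,v)=\max_{x'\in E^{-1}x}q(x',v),\qquad q(x',v)=\langle v,\phi(x')\rangle+h\big(x',L(x')^Tv\big). \tag{6}$$
We call $(x,v)$ a *state*. Its *gap* $\gamma(x,v)\ge0$ is the difference between the largest and the second largest of the $N$ numbers $q(x',v)$. Where the gap is positive, the maximizing preimage $x'$ is unique, and we define the *dual map* by
$$G(x,v)=\big(x',L(x')^Tv\big).$$
A state is *regular* if its orbit $(x_n,v_n)$ under $G$ is defined for all $n$ and
$$\log\big(\gamma(x_n,v_n)/|v_n|\big)=o(n). \tag{7}$$
Since $\gamma\le C|v|$, only the lower bound in Eq. (7) is a restriction.

Finally, let $\Phi(x,y)=\big((\cos2\pi x^i,\sin2\pi x^i)_{i\le u},\,y\big)$ be the standard embedding of $M$ in $\mathbb R^{2u+s}$. A property holds for *almost every observable* if, for every $A^0\in C^2(M)$, it holds for $A=A^0+\langle p,\Phi\rangle$ for Lebesgue almost every $p$. This is a strong form of prevalence [12].

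### B. Position of the Maximum of a Typical Observable

Fix $A^0$. The function $V(p)=\max_\Omega(A^0+\langle p,\Phi\rangle)$ is convex and Lipschitz, and $\Phi(z)$ is a subgradient at $p$ for every maximizer $z$. By Alexandrov's theorem [13], at almost every $p$ the function $V$ has a second order Taylor expansion with a symmetric Hessian $H$. At these points $\nabla V$ is also differentiable relative to its domain, with derivative $H$.

For such $p$ the maximizer $z(p)=z_0=(x_0,y_0)$ is unique, and $H=D\Phi\,Dz$. Moreover, for all $z\in\Omega$ and all $p'$,
$$A(z)+\langle p',\Phi(z)\rangle\le V(p+p')\le A_{max}+\langle p',\Phi(z_0)\rangle+C|p'|^2.$$
Choosing $p'=(\Phi(z)-\Phi(z_0))/2C$ gives
$$A(z)\le A_{max}-c\,\mathrm{dist}(z,z_0)^2\qquad(z\in\Omega). \tag{8}$$

Let $v_0=\nabla_yA(z_0)$. We wish to show that $(x_0,v_0)$ avoids any given null set of states for almost every $p$.

We use the following fact. If a map between Euclidean spaces is differentiable relative to a measurable set, with surjective derivative almost everywhere on it, then preimages of null sets are null. To see this, split the set into countably many pieces on which the map is Lipschitz and apply the coarea formula [14].

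Locally, $\Omega$ lies within $C\sigma_+^n$ of $N^n$ uniformly Lipschitz graphs. Since $N\sigma_+<1$, its $(u+1)$-dimensional Hausdorff measure vanishes. Every coordinate projection of $\Phi(z(p))$ to $\mathbb R^{u+1}$ thus takes values in a null set. The fact above gives $\operatorname{rank}H\le u$ almost everywhere.

Next, take a $C^2$ curve $z_\beta$ in the unstable manifold of $z_0$, with tangent $e$ at $\beta=0$. As $A$ is maximal at $\beta=0$, for small $\alpha$ and $\beta$ we have
$$V(p+\alpha p')\ge V(p)+\alpha\langle p',\Phi(z_0)\rangle+\alpha\beta\langle p',D\Phi\,e\rangle-C\beta^2 .$$
Optimizing over $\beta$ yields $\langle p',Hp'\rangle\ge c\langle p',D\Phi\,e\rangle^2$. Together with the bound on the rank, this shows that $\ker H=(D\Phi\,\mathcal E)^\perp$ and that $Dz$ has range $\mathcal E$, where $\mathcal E$ is the unstable space at $z_0$.

Write $p=(p_x,p_y)$ with $p_y\in\mathbb R^s$, so that $v_0=\nabla_yA^0(z(p))+p_y$. The space $\mathcal E$ is a graph over the $x$ directions, which has two consequences. First, the derivative of $p\mapsto x_0$ is onto. Second, any $p'_y$ can be completed to a vector $p'\in\ker H=\ker Dz$, and the derivative of $(x_0,v_0)$ in that direction is $(0,p'_y)$. Hence $p\mapsto(x_0,v_0)$ has surjective derivative almost everywhere, and the claim follows.

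Now set
$$(x_k,y_k)=f^{-k}(z_0),\qquad v_k=L_k^Tv_0=\nabla_y(A\circ f^k)(x_k,y_k). \tag{9}$$
Each $(x_k,v_k)$ is the image of $(x_0,v_0)$ under one of countably many local diffeomorphisms. So all these states avoid a given null set, for almost every observable.

### C. Derivation of the Tail from the Dual Orbit

We first need a rough lower bound on the gaps. Fix $x$, a point $x_k\in E^{-k}x$, and two preimages $x'\neq x''$ of $x_k$. As functions of $v$, the quantities $q(x',L_k^Tv)$ and $q(x'',L_k^Tv)$ are support functions of subsets of two ellipsoids at distance at least $c\sigma_-^k$. Their difference therefore increases at rate at least $c\sigma_-^k$ along some fixed direction.

In a bounded region, the set of $v$ for which some $x_k\in E^{-k}x$ has $\gamma(x_k,L_k^Tv)<k\sigma_+^{2k}$ thus has measure at most $Ck(N\sigma_+^2/\sigma_-)^k$. This is summable by Eq. (4). The Borel–Cantelli lemma and Sec. II B show that, for almost every observable, the states (9) satisfy
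$$\gamma_k:=\gamma(x_k,v_k)\ge k\sigma_+^{2k}\qquad\text{for all large }k. \tag{10}$$

Let $\omega^*$ be the past of $z_0$. Let $\omega$ be a past of $x_0$ that agrees with $\omega^*$ up to index $k$, and write $f^{-k}(x_0,y(\omega))=(x_k,y_k')$. Define
$$\Delta(x)=A(x,Y_{\omega^*}(x))-A(x,Y_\omega(x)).$$
We have $|\nabla\Delta|\le C\sigma_+^k$ and $y_0-y(\omega)=L_k(y_k-y_k')$. Taylor's formula gives
$$\Delta(x)=\langle v_k,y_k-y_k'\rangle+O\big(\sigma_+^{2k}+\sigma_+^k|x-x_0|\big). \tag{11}$$
Since $\Delta(x_0)\ge0$ for every such $\omega$,
$$q(x_{k+1},v_k)\ge\langle v_k,y_k\rangle\ge h(x_k,v_k)-C\sigma_+^{2k}. \tag{12}$$
Comparing with Eq. (10), we find that $(x_{k+1},v_{k+1})=G(x_k,v_k)$ for all large $k$.

Assume now that this orbit satisfies Eq. (7). Put
$$J_k=\prod_{i=1}^k|\det DE(x_i)|,\qquad n(t)=\min\{n:|v_n|\le t\}.$$
Note that $n(t)$ is comparable to $|\log t|$. Let $\Omega(k,r)$ be the set of points $(x,Y_\omega(x))$ with $|x-x_0|<r$ and $\omega$ agreeing with $\omega^*$ up to index $k$. It equals $\Omega\cap f^k(U\times B)$, where $U$ is the pull-back to $x_k$ of the ball of radius $r$. Invariance of $\nu$ and bounded distortion give
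$$\nu(\Omega(k,r))=\int_U\rho\,dx\asymp r^u/J_k. \tag{13}$$

*Lower bound.* Take $k=n(t)+n_1$ and $r=c_1\sqrt t$. Then $|v_k|\le\sigma_+^{n_1}t$ and $\sigma_+^{2k}\le\sigma_-^k\le C|v_k|$. If the constant $n_1$ is large, Eq. (11) gives $|\Delta|<t/2$ on $\Omega(k,r)$. If $c_1$ is small, we also have $A(x,Y_{\omega^*}(x))\ge A_{max}-t/2$ there. Hence $F_A(t)\ge c\,t^{u/2}/J_{n(t)}$.

*Upper bound.* Let $z=(x,Y_\omega(x))$ satisfy $A(z)>A_{max}-t$. By Eq. (8), both $|x-x_0|$ and $|y(\omega)-y_0|$ are at most $C\sqrt t$.

Suppose that $\omega$ agrees with $\omega^*$ up to index $k$ and no further. Then $|y(\omega)-y_0|\ge c\sigma_-^k$, so $k\to\infty$ uniformly as $t\to0$. Also $\Delta(x)<t$, and $\langle v_k,y_k'\rangle\le h(x_k,v_k)-\gamma_k$. Equations (11) and (12) then give
$$\gamma_k\le t+C\sigma_+^k\sqrt t+C\sigma_+^{2k}\le2t+C'\sigma_+^{2k}.$$
By Eq. (10), $\gamma_k\le4t$ for small $t$.

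If $k<n=n(t)$, then $|v_k|>\sigma_+^{-(n-1-k)}t$, so Eq. (7) forces $n-k=o(n)$. All exceedances therefore lie in $\Omega(n-o(n),C\sqrt t)$, and Eq. (13) applies. We have proved the following.

**Theorem 1.** *Let $f$ be a thin solenoid and $Z$ a null set of states. Almost every observable has a unique maximizer on $\Omega$. The states (9) avoid $Z$, and from some index on they form an orbit of $G$. If this orbit is regular, then*
$$\log F_A(t)=\frac{d_u}{2}\log t-\log J_{n(t)}+o(\log t)\qquad(t\to0). \tag{14}$$

### D. Regularity for a Typical Forcing

We now remove the regularity assumption by varying $\phi$, with $E$ and $L$ fixed and subject to Eq. (4). Varying only the translations follows Falconer's treatment of self-affine sets [15]. Counting the itineraries that occur for a whole neighbourhood of parameters is an idea from the theory of piecewise contractions [16].

Through Eq. (5), the objects $h$, $\gamma$ and $G$ are defined for every $\phi$. Given a state $(x,v)$ with $v\neq0$, each past of $x$ defines a linear functional of the forcing,
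$$\ell_\omega(\phi)=\langle v,y(\omega)\rangle=\sum_{k\ge1}\langle L_{k-1}^Tv,\phi(x_k)\rangle .$$
Call $\omega$ *optimal* if it attains $h(x,v)$. Call a point of $E^{-k}x$ optimal if it is the $k$-th point of an optimal past. The tail $(x_k,x_{k+1},\dots)$ of an optimal past is optimal for $(x_k,L_k^Tv)$.

Fix $m\ge1$, and put $d=u+s$ and $K=(d+1)m+1$. We claim that among any $K+1$ pasts of $x$ with distinct $m$-th points, some $d+2$ have linearly independent functionals.

Define the depth of a preimage of $x$ as the number of iterates it needs to reach the forward orbit of $x$. Along a past, each positive depth occurs at most once. At most one point of $E^{-m}x$ has depth zero, so $d+2$ of our $m$-th points share the same positive depth. Each of these is visited exactly once by its own past and never by the other $d+1$. Viewed as vector-valued measures, each of the corresponding functionals has an atom that the others lack. This proves the claim.

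These configurations, with $|v|=1$, form a compact space. So the claim remains true after restricting the functionals to a suitable finite-dimensional space $\mathcal P$ of smooth forcings.

We enlarge $\mathcal P$ as follows. For $|v|=1$ and $x'\ne x''$ in $E^{-1}x$, choose a smooth $\psi$ with $|\psi|\le1$, $\psi(x')=v$ and $\psi(x'')=-v$. When the forcing moves in the direction $\psi$, the difference $q(x',v)-q(x'',v)$ increases at rate at least $2-2\sigma_+/(1-\sigma_+)$. This is positive because $\sigma_+<1/2$. By compactness, finitely many $\psi$ provide a uniformly positive rate for all $(x',x'',v)$, and we include them in $\mathcal P$. For a bounded set $\mathcal U\subset\phi+\mathcal P$ we get, uniformly in the state,
$$\mathrm{Leb}\{\phi'\in\mathcal U:\gamma_{\phi'}(x,v)\le\eta|v|\}\le C\eta. \tag{15}$$

As a function of $(x,v,\phi')$ with $\phi'\in\phi+\mathcal P$, the function $h$ is locally a maximum of functions bounded in $C^2$. It is therefore semiconvex. Wherever more than $K$ points of $E^{-m}x$ are optimal, the claim shows that its subdifferential has dimension at least $d+1$.

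For a semiconvex function of $n$ variables, the set where the subdifferential has dimension at least $j$ has Hausdorff dimension at most $n-j$ [17]. Here this bound equals $\dim\mathcal P-1$. Hence, for almost every $\phi'\in\phi+\mathcal P$, *every* state with $v\ne0$ has at most $K$ optimal $m$-th preimages.

Such a $\phi'$ has a neighbourhood $\mathcal U$ with a stronger property: for each state, at most $K$ points of $E^{-m}x$ are optimal for some forcing in $\mathcal U$. Otherwise we could normalize $v$, shrink $\mathcal U$ and pass to a limit, obtaining $K+1$ optimal points for $\phi'$ itself.

Fix a state and apply this property in blocks of length $m$. As the forcing ranges over $\mathcal U$, the state $G^k(x,v)$ takes at most $K^{1+k/m}$ values. We apply Eq. (15) to each of these values.

The choice $\eta=0$ shows that the orbit is defined forever, for almost every forcing in $\mathcal U$. The choice $\eta=k^{-2}K^{-k/m}$ and the Borel–Cantelli lemma give, again almost everywhere,
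$$\liminf_{k\to\infty}\frac1k\log\frac{\gamma(x_k,v_k)}{|v_k|}\ge-\frac{\log K}{m}.$$
Countably many sets $\mathcal U$ cover almost all of $\phi+\mathcal P$. By Fubini's theorem, the Borel set of forcings for which this inequality holds at almost every state has full measure in every translate of $\mathcal P$. It is therefore prevalent. Countable intersections of prevalent sets are prevalent [12], and $(\log K)/m\to0$. We obtain:

**Theorem 2.** *Fix $E$ and $L$ satisfying Eq. (4). For a prevalent $\phi\in C^\infty(\mathbb T^u,\mathbb R^s)$, almost every state is regular. Whenever such a $\phi$ defines a thin solenoid, Eq. (14) holds for almost every observable.*

### E. Comments

Suppose that $n^{-1}\log J_n\to\chi_+^*$ and $n^{-1}\log|v_n|\to\chi_-^*$ along the dual orbit. Then Eq. (14) becomes
$$\delta=\frac{d_u}{2}+\frac{\chi^*_+}{|\chi^*_-|}. \tag{16}$$
For a thin solenoid, the Kaplan–Yorke value of $d_s$ is the sum of the positive Lyapunov exponents divided by the modulus of the weakest negative one. With that value, Eq. (2) has the same form as Eq. (16), but its rates are averaged over $\nu$ instead of the dual orbit.

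If $E$ is linear and $L$ is constant, the two sets of rates agree for almost every $v_0$. Equation (2) then holds in the generic sense of Theorem 2. In general, $\xi$ depends on the ergodic theory of $G$, and we next examine how complicated this can be.

## III. From Piecewise Linear Maps to Axiom A Attractors

Boldrin and Montrucchio [18] showed that any smooth map is the optimal policy of some strongly discounted optimization problem. We prove a statement in the same spirit, in which the controls are the finitely many inverse branches of a solenoid.

### A. Construction of the Attractor

Let $s\ge2$. Take finitely many distinct hyperplanes through the origin of $\mathbb R^s$, called walls, whose unit normals $n_l$ span $\mathbb R^s$. They cut the space into open chambers $\mathcal C_j$. Let $P:\mathbb R^s\to\mathbb R^s$ be continuous and equal to an invertible linear map $P_j$ on each $\mathcal C_j$. Let $w$ be a function that takes a constant value $w_j\ge0$ on each $\mathcal C_j$.

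Define $\zeta_j=\sum_l\pm n_l$, where the sign is that of $\langle n_l,\cdot\rangle$ on $\mathcal C_j$. Let $d_{ij}(v)$ be the sum of $|\langle n_l,v\rangle|$ over the walls separating $\mathcal C_i$ from $\mathcal C_j$. For $v\in\mathcal C_j$,
$$\langle v,\zeta_j-\zeta_i\rangle=2d_{ij}(v),\qquad |(P_j-P_i)v|\le C\,d_{ij}(v). \tag{17}$$
The identity is immediate. For the inequality, join the two chambers by a generic segment, which crosses exactly the separating walls, one at a time. Since $P$ is continuous, crossing the wall $l$ changes its matrix by one of the form $b\,n_l^T$.

The $\zeta_j$ are distinct by Eq. (17). Since the normals span $\mathbb R^s$, there is $r>0$ such that
$$\max_j\langle v,\zeta_j\rangle=\sum_l|\langle n_l,v\rangle|\ge4r|v|.$$

The signs $\tau_j=\operatorname{sgn}\det P_j$ may differ, whereas $\det L$ cannot change sign on a circle. We therefore use two mirror copies of the configuration, labelled by $\tau=\pm$. Let $Q_+$ be the identity and $Q_-=\mathrm{diag}(-1,1,\dots,1)$.

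*The base map.* Cover $\mathbb T$ by two proper closed arcs $V_+$ and $V_-$. Choose closed arcs $I_\tau\subset\mathbb T\setminus V_{-\tau}$, and put $I=I_+\cup I_-$. For a large constant $\kappa$, choose disjoint closed arcs
$$U_{j\tau}\subset\operatorname{int}I_{\tau\tau_j},\qquad |U_{j\tau}|=|V_\tau|/(\kappa e^{w_j}).$$
Let $E$ map $U_{j\tau}$ onto $V_\tau$ with constant slope $\kappa e^{w_j}$. Extend it to a smooth expanding map by letting each complementary arc wind around the circle sufficiently many times.

*The forcing.* Put $\phi=Q_\tau\zeta_j$ on $U_{j\tau}$, and cut it off smoothly to zero within small neighbourhoods of these arcs.

We also need $\phi(x')\ne\phi(x'')$ whenever $x'\ne x''$ and $E(x')=E(x'')$. Such pairs form a compact one-dimensional manifold. The requirement already holds when both points lie in the compact set $\bigcup(U_{j\tau}\cap E^{-1}I_\tau)$. Near any other pair, bump functions supported off this set move $\phi(x')-\phi(x'')$ in all $s\ge2$ directions. By Sard's theorem, a combination of finitely many of them, of uniform norm less than $r$, achieves the requirement everywhere.

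The resulting forcing has three properties:

* For every state, $\max_{x'\in E^{-1}x}\langle v,\phi(x')\rangle\ge3r|v|$.
* Outside $I$ we have $|\phi|\le r$.
* Each $x\in I_\tau$ has one preimage $x^j$ in each $U_{j\tau}$, and $\phi(x^j)=Q_\tau\zeta_j$. At its other preimages, $|\phi|\le r$.

*The linear part.* On $U_{j\tau}$ put $\hat L^T=Q_{\tau\tau_j}P_jQ_\tau$. These matrices have positive determinant, so $\hat L$ extends to a smooth invertible matrix function on $\mathbb T$. Let $L=\lambda\hat L$, and let $B$ be the ball of radius $1+\max|\phi|$ about the origin. For all small $\lambda>0$, Eq. (3) defines a thin solenoid.

The objects $E$, $\phi$ and $\kappa$ depend on $P$ only through the walls and the signs $\tau_j$. Once they are fixed, the smallness required of $\lambda$, here and below, depends only on bounds for $\hat L$ and $\hat L^{-1}$.

### B. Computation of the Dual Map

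For small $\lambda$, the second term of $q$ in Eq. (6) is at most $r|v|/2$ in modulus. A preimage with $|\phi|\le r$ then falls short of the maximum by at least $r|v|$. In particular, $G$ takes its values above $I$.

For $x\in I_\tau$ put $\bar h(x,v)=h(x,Q_\tau v)$. Equation (6) becomes
$$\bar h(x,v)=\max_j\big[\langle v,\zeta_j\rangle+\bar h(x^j,\lambda P_jv)\big].$$
The supremum of $|\bar h(x,v)-\bar h(x',v)|$ over $x,x'\in I$ and $|v|=1$ is at most $\sigma_+$ times itself, so it vanishes. Thus $\bar h$ depends only on $v$. It is Lipschitz, with constant at most the radius of $B$.

By Eq. (17), for $v\in\mathcal C_j$ the term $j$ exceeds the term $i$ by at least $(2-C\lambda)d_{ij}(v)$. For small $\lambda$, $x\in I_\tau$ and $v\in\mathcal C_j$, we conclude that
$$G(x,Q_\tau v)=\big(x^j,\ \lambda Q_{\tau\tau_j}Pv\big),\qquad\gamma(x,Q_\tau v)\ge c\min_l|\langle n_l,v\rangle|. \tag{18}$$
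Moreover, $\log E'(x^j)=\log\kappa+w(v)$.

Call $v$ *tame* if its orbit under $P$ avoids the walls, and both $\log|P^nv|$ and $\log\min_l|\langle n_l,P^nv\rangle|$ are $o(n)$. Tame vectors give regular states, with $\log|v_n|=n\log\lambda+o(n)$. Given a full measure set $X$ of tame vectors, we apply Theorem 1 with $Z=\{(x,Q_\tau v):x\in I_\tau,\ v\notin X\}$. This gives the second part of the next statement.

**Theorem 3.** *For $P$ and $w$ as in Sec. III A and all small $\lambda$, there is a thin solenoid in dimension $1+s$ whose dual map, after one step, acts on $v$ as $\lambda P$ up to the reflections in Eq. (18). If $X$ is a full measure set of tame vectors, then for almost every observable there is $v\in X$ such that*
$$\frac{\log F_A(t)}{\log t}=\frac12+\frac{1}{|\log\lambda|}\Big(\log\kappa+\frac1n\sum_{k<n}w(P^kv)\Big)+o(1),\qquad n=\Big\lfloor\frac{\log t}{\log\lambda}\Big\rfloor. \tag{19}$$

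Raising the threshold thus amounts to running the map $P$, with $\log(1/t)$ playing the role of time.

## IV. Response of the Shape Parameter

### A. A Family with Constant Lyapunov Exponents

For $a\in\mathcal J=[8/5,19/10]$, define
$$g_a(\theta)=\begin{cases}1-a|\theta|,&|\theta|\le1,\\ 1-a+\tfrac12(\theta-\operatorname{sgn}\theta),&|\theta|>1.\end{cases}$$
On $[-1,1]$ this is the tent map. For $\theta>1$ we have $-1<g_a(\theta)<\theta-1$, and for $\theta<-1$ we have $\theta+\tfrac1{10}<g_a(\theta)<0$. So every orbit enters $[-1,1]$ and stays there.

Let
$$P_a(v^1,v^2)=v^2\big(g_a(v^1/v^2),1\big),\qquad P_a(v^1,0)=(v^1/2,0).$$
This is a map of the type considered in Sec. III, with walls $v^1=0$, $v^2=0$ and $v^1=\pm v^2$. Take $w=1$ where $v^1/v^2>0$, and $w=0$ elsewhere. Then $E$, $\phi$ and $\kappa$ do not depend on $a$.

The prescribed values of $\hat L^T$ are upper triangular, with diagonal $(|g_a'|,1)$. We can therefore interpolate them, smoothly in $(a,x)$, in the form
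$$\hat L_a(x)^T=\begin{pmatrix}e^{\alpha_a(x)}&\beta_a(x)\\0&1\end{pmatrix}.$$
By adding to $\alpha_a$ a multiple of a bump function supported off the arcs $U_{j\tau}$, we arrange that $\int\alpha_a\rho\,dx=0$. One small $\lambda$ works for all $a\in\mathcal J$.

The derivative of the resulting map $f_a$ is triangular. Its Lyapunov exponents are thus $\chi=\int\rho\log E'\,dx$ and $\log\lambda$, the latter with multiplicity two. The Ledrappier–Young formula [19] gives $d_s=\chi/|\log\lambda|$, and $d_{KY}=1+d_s$. None of these numbers depends on $a$.

Let $\mathcal L_a$ be the transfer operator of $g_a$ on $[-1,1]$, and let $\varrho_a$ be its invariant probability density. We use the following standard estimates [20], which hold uniformly for $a,b\in\mathcal J$ with some $\vartheta<1$:
$$\Big\|\mathcal L_a^k\psi-\varrho_a\!\int\!\psi\Big\|_{BV}\le C\vartheta^k\|\psi\|_{BV},\qquad\|(\mathcal L_a-\mathcal L_b)\psi\|_{L^1}\le C|a-b|\,\|\psi\|_{BV}. \tag{20}$$
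They apply because these tent maps are mixing on their cores, and their second iterates have slope larger than $2$ on laps of length bounded below.

By Eq. (20), the functions $\mathcal L_a^n1$ are uniformly bounded. The Borel–Cantelli lemma then shows that, for almost every $\theta$, the point $g_a^n(\theta)$ eventually stays at distance at least $n^{-2}$ from $\{0,\pm1\}$. Hence almost every $v$ is tame.

By Birkhoff's theorem, $\varrho_a$-almost every orbit is positive with frequency
$$R(a)=\int_0^1\varrho_a\,d\theta.$$
The exceptional set is invariant, and $\mathcal L_a^n1\to2\varrho_a$, so it is also Lebesgue null. Equation (19) now gives, for almost every observable,
$$\delta(a)=\frac12+\frac{\log\kappa+R(a)}{|\log\lambda|}. \tag{21}$$

### B. Sensitivity to the Slope of the Tent Map

Baladi [21] showed that linear response can fail for tent maps. De Lima and Smania [22] proved that, in transversal families, the average of a Lipschitz observable of positive variance is not Lipschitz on any parameter set of positive measure. Our observable is discontinuous, and we want a statement at every parameter, so we argue directly. We will show that $R$ has a corner of definite size wherever the turning point has a long period.

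*An auxiliary function.* By telescoping in Eq. (20),
$$\|(\mathcal L_a^k-\mathcal L_b^k)\psi\|_{L^1}\le Ck|a-b|\,\|\psi\|_{BV}.$$
Let $|a-b|\le\epsilon\le1/3$. Taking $k$ of order $\log(1/\epsilon)$ gives Keller's bound $|R(a)-R(b)|\le C\epsilon\log(1/\epsilon)$. In particular, $R$ is continuous.

Put $\varphi_b=\mathbf 1_{(0,1]}-R(b)$, and define on $[-1,1]$
$$\tilde W_b(\theta)=\sum_{k\ge0}\int_0^\theta\varphi_b\circ g_b^k,\qquad W_b(\theta)=\tilde W_b(\theta)-\theta\,\tilde W_b(1).$$
The $k$-th term is $O(\vartheta^k)$. It changes by at most $C(k+\log(1/\epsilon))\epsilon$ when $b$ and $\theta$ change by at most $\epsilon$. So $W_b$ is uniformly bounded, and cutting the sum at $k=C\log(1/\epsilon)$ gives
$$|W_b(\theta)-W_{b'}(\theta')|\le C\epsilon\log^2(1/\epsilon)\qquad\text{if }|b-b'|,\ |\theta-\theta'|\le\epsilon. \tag{22}$$

Clearly $W_b(0)=W_b(1)=0$. For $\theta\neq0$, a change of variables and the identity $\theta=(g_b(\theta)-1)/g_b'(\theta)$ give
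$$W_b(\theta)=\theta\,\varphi_b(\theta)+\frac{W_b(g_b(\theta))}{g_b'(\theta)}. \tag{23}$$
As $g_b$ is even and $g_b'$ is odd, it follows that
$$W_b(\theta)+W_b(-\theta)=|\theta|. \tag{24}$$

*A formula for $R$.* Let $c_k(b)=g_b^k(0)$. Call $b\in\mathcal J$ a *centre of period $p$* if $0$ has least period $p$ under $g_b$. Let $p\ge3$, and let $\mathcal J'\subset\mathcal J$ be an interval containing no centre of period less than $p$.

For $k<p$ we have $D_k:=(g_b^k)'(1)=\pm b^k$, with a sign that is constant on $\mathcal J'$. From $c_{k+1}=1+g_b'(c_k)c_k$ we get
$$e_k:=\frac{c_{k+1}}{D_k}=\sum_{j=0}^k\frac1{D_j}. \tag{25}$$
Differentiating the same recursion with respect to $b$ gives $c_{k+1}'=g_b'(c_k)(c_k'+c_k/b)$. Hence
$$b\,c_p'=D_{p-1}S,\qquad S=\sum_{k=0}^{p-2}e_k .$$
Since $e_0=1$, $e_1=1-1/b$ and $|e_k|\le b^{-k}$, we have $3\ge S\ge2-1/(b-1)\ge1/3$.

By Eq. (25), the first two derivatives of $e_k$ are bounded uniformly in $k$. Using also $|c_p|\le1$, we obtain
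$$|c_p'|\ge c\,(8/5)^p,\qquad(\log|c_p'|)'=O(p),\qquad|\mathcal J'|\le C(5/8)^p. \tag{26}$$

Let $S_+$ be the part of the sum $S$ over the indices with $c_{k+1}>0$. Iterating Eq. (23) from $\theta=1$ gives $0=S_+-RS+W_b(c_p)/D_{p-1}$. On $\mathcal J'$ we therefore have
$$R(b)=\frac{S_+}{S}+\frac{W_b(c_p(b))}{b\,c_p'(b)},\qquad\Big(\frac{S_+}{S}\Big)''=O(p^2). \tag{27}$$

*The corner at a centre.* Let $b$ be a centre of period $p$, with $p$ large. Suppose that $[b-\epsilon,b+\epsilon]\subset\mathcal J'$ and $\epsilon\ge5^{-p^2}$. Put $\eta=c_p(b+\epsilon)$. By Eq. (26),
$$\eta=\epsilon\,c_p'(b)\,(1+O(p\epsilon)),\qquad c_p(b-\epsilon)=-\eta+O(p\epsilon).$$
Equation (22) then gives
$$W_{b\pm\epsilon}(c_p(b\pm\epsilon))=W_b(\pm\eta)+O(p^5\epsilon).$$
The denominator $b\,c_p'(b)$ varies by a factor $1+O(p\epsilon)$ on the interval. Combining Eqs. (24) and (27), and using $W_b(0)=0$, we find
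$$R(b+\epsilon)+R(b-\epsilon)-2R(b)=\frac{|\eta|+O(p^5\epsilon)}{b\,c_p'(b)}+O(p^2\epsilon^2)=\pm\frac{\epsilon}{b}+O\big(p^5(5/8)^p\epsilon\big). \tag{28}$$

*Separation of centres.* By Eq. (25), a centre of period at most $p$ is a root of a polynomial of degree less than $p$ with coefficients $\pm1$. It is thus an algebraic integer whose conjugates have modulus less than $2$.

The difference of two distinct such centres is a non-zero algebraic integer of degree less than $p^2$, whose conjugates have modulus less than $4$. The product of these conjugates is a non-zero integer. So the two centres are at least $4^{-p^2}$ apart.

*Corners near every parameter.* Let $a$ be an interior point of $\mathcal J$, and suppose first that it is not a centre. Let $r_p>0$ be its distance from the finite set formed by $\partial\mathcal J$ and the centres of period at most $p$. By Eq. (26), $r_p\le C(5/8)^p$. As $5/8<2/3$, we have $r_p\le\frac23r_{p-1}$ for infinitely many $p$.

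For such $p$, take a centre $b$ of period $p$ at distance $r_p$ from $a$, and put $\epsilon=r_{p-1}/4$. Then $[b-\epsilon,b+\epsilon]$ lies in $\mathcal J'=(a-r_{p-1},a+r_{p-1})$. For large $p$, one endpoint of $\mathcal J'$ is a centre of lower period, so $2r_{p-1}\ge4^{-p^2}$.

If $a$ is a centre, define $r_p$ using only the points strictly to the right of $a$. Again $r_p\le\frac23r_{p-1}$ infinitely often. Take $b=a+r_p$, $\epsilon=r_p/3$ and $\mathcal J'=(a,a+r_{p-1})$. Then $[b-\epsilon,b+\epsilon]\subset\mathcal J'$, and $r_p\ge4^{-p^2}$ for large $p$.

In both cases Eq. (28) applies for arbitrarily large $p$, with $\epsilon\to0$ and $|a-b|\le3\epsilon$. If $R$ were differentiable at $a$, the left-hand side of Eq. (28) would be $o(\epsilon)$. This is a contradiction. Together with Eq. (21), it proves the following.

**Theorem 4.** *There is a $C^\infty$ family $f_a$, $8/5<a<19/10$, of thin solenoids in the three-dimensional solid torus with these properties.*

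1. *The Lyapunov exponents, the partial dimensions and the Kaplan–Yorke dimension of the SRB measure do not depend on $a$.*
2. *For each $a$, the limit (1) exists for almost every observable, and its value $\delta(a)$ does not depend on the observable.*
3. *The shape parameter $\xi(a)=-1/\delta(a)$ is continuous and nowhere differentiable.*

### C. Comments

The conclusion persists if the observable is held fixed while $a$ varies. By Fubini's theorem, almost every observable has shape parameter $\xi(a)$ for almost every $a$. A function that agrees on a dense set with a continuous, nowhere differentiable function cannot be differentiable at any point.

The family has the favourable features considered in [3]. The attractors are structurally stable, and Ruelle's theory applies to smooth averages. Almost every observable has a unique, non-critical maximum with a quadratic tangency, and $\xi$ is even universal. Nevertheless, the proposed link between the differentiability of $\xi$ and that of $d_{KY}$ fails at every parameter. The reason is that the dual map bifurcates at a dense set of parameters, while $f_a$ does not bifurcate at all.

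## V. An Attractor without a Shape Parameter

We finally choose $P$ so that the averages in Eq. (19) do not converge. Let $\operatorname{sat}(X)=\max(-1,\min(1,X))$. For $z=X+iY$ put
$$\Sigma(z)=\operatorname{sat}X+i\operatorname{sat}Y,\qquad g(z)=z+\big(\tfrac14+\tfrac i2\big)\Sigma(z).$$
The map $g$ is the identity plus a contraction, so it is injective. Its Jacobian takes the values $1$, $5/4$ and $29/16$.

On $\mathbb R^3=\mathbb C\times\mathbb R$, define $P(z,r)=(|r|\,g(z/|r|),r)$ and $P(z,0)=(z,0)$. This is a map of the type considered in Sec. III, with walls $r=0$, $X=\pm r$ and $Y=\pm r$. Let $w=1$ where $X>|r|$, and $w=0$ elsewhere.

We have $\Sigma=\nabla\Psi$ for a convex function $\Psi$ with $0<\Psi(z)\le C|z|$ for $z\ne0$. Convexity gives
$$\Psi(g(z))\ge\Psi(z)+\tfrac14|\Sigma(z)|^2.$$
A non-zero orbit $z_n=X_n+iY_n$ therefore stays away from the origin, and $\Psi$ grows at least linearly along it. Since the steps are bounded, $|z_n|\asymp n$.

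Within a disc of radius $Cn$, the $n^{-3}$-neighbourhood of the lines $X=\pm1$ and $Y=\pm1$ has area $O(n^{-2})$. Taking preimages under $g$ does not increase area. By the Borel–Cantelli lemma, almost every vector is tame.

Next, the inequality $X\operatorname{sat}X\ge|X|-\frac14$ gives
$$\operatorname{Im}\big(\bar z\,g(z)\big)=\tfrac12\operatorname{Re}(\bar z\,\Sigma)+\tfrac14\operatorname{Im}(\bar z\,\Sigma)\ge\tfrac14\big(|X|+|Y|-1\big).$$
So for large $n$ the argument of $z_n$ increases at each step by an amount comparable to $1/n$. It tends to infinity in steps that tend to zero. Hence $X_n\ge cn$ infinitely often, and $X_n\le-cn$ infinitely often.

Because the steps of $z_n$ are bounded, $w=1$ throughout infinitely many time windows $[n,(1+c')n]$, and $w=0$ throughout infinitely many others. A limit of the averages of $w$ would have to equal both $1$ and $0$. Theorem 3 now yields:

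**Theorem 5.** *There is a thin solenoid in dimension four such that, for almost every observable,*
$$\liminf_{t\to0}\frac{\log F_A(t)}{\log t}<\limsup_{t\to0}\frac{\log F_A(t)}{\log t}.$$

This is stronger than the absence of an exact Pareto limit. No power law describes the tail even up to a factor $t^{o(1)}$.

## VI. Conclusions

On a thin solenoid, smooth averages and extremes are governed by two different dynamical systems. The averages are computed from $f$ and its SRB measure. The tail of a physical observable is computed from an orbit of the dual map, for a prevalent forcing and almost every observable. Within this class, that supplies the joint notion of genericity asked for in [3].

The Axiom A property places little restriction on the dual map, which can reproduce any continuous, homogeneous, piecewise linear map with invertible branches. Uniform hyperbolicity therefore guarantees neither a linear response for the shape parameter nor its existence, even when the observable is typical.

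Our results concern discrete time and fibrewise affine maps satisfying Eq. (4), and they describe tails only to logarithmic accuracy. They make no statement about the response at a fixed threshold. The systems in Theorems 4 and 5 are specially constructed, and we have not shown that their behaviour persists under arbitrary perturbations of the system. It remains open how regular $\xi$ is along a typical family of Axiom A attractors.

## References

[1] D. Ruelle, Commun. Math. Phys. **187**, 227 (1997).

[2] V. Lucarini et al., *Extremes and Recurrence in Dynamical Systems* (Wiley, 2016).

[3] V. Lucarini, D. Faranda, J. Wouters and T. Kuna, J. Stat. Phys. **154**, 723 (2014); arXiv:1301.0733.

[4] M. P. Holland, R. Vitolo, P. Rabassa, A. E. Sterk and H. W. Broer, Physica D **241**, 497 (2012).

[5] M. Carney, M. Holland and M. Nicol, *Extremes and extremal indices for level set observables on hyperbolic systems*, arXiv:1909.04748.

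[6] R. Vitolo, M. P. Holland and C. A. T. Ferro, *Robust extremes in chaotic deterministic systems*, preprint mp_arc 08-233 (2008).

[7] *A formula for determining where chaotic trajectories rarely visit: theory and examples*, arXiv:2612.47162.

[8] R. Bamón, J. Kiwi, J. Rivera-Letelier and R. Urzúa, Ann. Inst. H. Poincaré C **23**, 209 (2006).

[9] A. O. Lopes and E. R. Oliveira, *On the thin boundary of the fat attractor*, arXiv:1402.7313.

[10] R. Strichartz and Y. Wang, Indiana Univ. Math. J. **48**, 1 (1999); S. Silvestri and R. A. Pérez, *Sofic systems and extreme points of self-affine limit sets*, arXiv:2609.23174.

[11] J. S. W. Lamb, M. Rasmussen and W. H. Tey, *Attractors of linear maps with bounded noise*, arXiv:2310.03437.

[12] B. R. Hunt, T. Sauer and J. A. Yorke, Bull. Amer. Math. Soc. **27**, 217 (1992).

[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis* (Springer, 1998), Chap. 13.

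[14] H. Federer, *Geometric Measure Theory* (Springer, 1969), 3.1.8 and 3.2.11.

[15] K. J. Falconer, Math. Proc. Cambridge Philos. Soc. **103**, 339 (1988).

[16] A. Nogueira, B. Pires and R. A. Rosales, Ergodic Theory Dynam. Systems **38**, 1876 (2018).

[17] G. Alberti, L. Ambrosio and P. Cannarsa, Manuscripta Math. **76**, 421 (1992).

[18] M. Boldrin and L. Montrucchio, J. Econom. Theory **40**, 26 (1986).

[19] F. Ledrappier and L.-S. Young, Ann. of Math. **122**, 540 (1985).

[20] G. Keller, Monatsh. Math. **94**, 313 (1982); G. Keller and C. Liverani, Ann. Scuola Norm. Sup. Pisa **28**, 141 (1999).

[21] V. Baladi, Commun. Math. Phys. **275**, 839 (2007).

[22] A. de Lima and D. Smania, *Central limit theorem for the modulus of continuity of averages of observables on transversal families of piecewise expanding unimodal maps*, arXiv:1503.01423.
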